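# Uniqueness and Multiplicity of Mean Field Equilibria in Nudge Systems with Rare Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nudge system rewards costly but socially useful actions with lottery coupons. Li et al. modeled such a system as a mean field game and proved that an equilibrium exists. We ask whether it is unique when the fraction $\kappa$ of participants who win is below a threshold, which we do not make explicit. With Prelec probability weighting of exponent below one and the S-shaped Tversky–Kahneman utility, we prove uniqueness for any finite number of actions. This requires two explicit upper bounds on the prize, relative to the unit of surplus and to the cost differences between actions. Without probability weighting, and under a regularity condition on utility increments, we prove that any two equilibrium action distributions are $O(\kappa)$ apart. The equilibrium is then unique if the utility is strictly concave or strictly convex. An example with three actions shows that the order $\kappa$ is attained, so rare prizes alone do not give uniqueness.

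## 1. Introduction

Operators of electricity and transportation networks use lotteries to move demand away from peak hours. A utility company, for instance, may give coupons to households that shift their air conditioning load, and hold a weekly draw in each cluster of homes. The value of a coupon depends on how many coupons the other homes hold, so the households play a game.

Li et al. [1] introduced a dynamic model of this game, in which each agent tracks a surplus that rises with wins and falls with losses. Their main theorem states that a mean field equilibrium (MFE) exists in mixed strategies. They evaluate incentive schemes by computing one equilibrium for each. Such a computation gives a definite prediction only if there is no other equilibrium with a different outcome. We address this question for lotteries in which a small fraction of the participants win.

### 1.1 Prospect Theory

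The agents in [1] have the S-shaped utility of Tversky and Kahneman [2], and they distort probabilities by Prelec's function [3]. Both features complicate the comparison of two equilibria. The utility is neither concave nor convex, and the weights placed on winning and losing do not sum to one. We retain both features.

### 1.2 Mean Field Games

An MFE is a belief about opponents' actions that is reproduced when every agent responds optimally to it. Here the belief enters only through the transition probabilities. The best response is set-valued and jumps as the belief changes. Weak coupling between agents therefore does not make the equilibrium map a contraction.

### 1.3 Main Results

Suppose that $K$ prizes are given in each cluster of $M$ agents, and let $\kappa=K/M$. Results (1)–(3) assume that $\kappa$ is sufficiently small, and they allow any distribution of initial surplus.

(1) With Prelec exponent $\xi<1$ and the Tversky–Kahneman utility, there is exactly one MFE whenever the prize satisfies the bounds (5). For a fixed prize and fixed costs, these bounds hold for all small $\kappa$. The equilibrium policy has threshold form. For S-shaped utilities, [1] observed this form numerically but did not prove it.

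(2) With $\xi=1$ and a utility satisfying the regularity condition (6), all equilibrium action distributions lie within $O(\kappa)$ of each other. They coincide if there are two actions. There is exactly one MFE if the utility is strictly concave or strictly convex.

(3) In both settings, a population that follows an equilibrium policy converges geometrically to the equilibrium surplus distribution.

(4) Result (2) is sharp in two respects. Uniqueness can fail for strictly concave utilities when prizes are frequent. Also, for $K=1$ and every large $M$, there is a three-action game satisfying (6) with two equilibria at distance of order $\kappa$.

Our thresholds on $\kappa$ come from a compactness argument. They do not certify the particular experiment with $M=50$ in [1].

### 1.4 Related Work

The closest work is [1], from which we take the model. Existence of equilibria in discrete-time mean field games is known in considerable generality [4, 5, 6], and we claim no novelty for our existence lemma.

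The uniqueness criteria that we know of do not cover this game. The Lasry–Lions argument [7], in its standard form, requires transitions that do not depend on the mean field. Cecchin, Di Persio and Fraccarolo [8] allow such dependence, but offset it with a strongly monotone running cost. Our running payoff does not depend on the mean field at all. Light and Weintraub [9] assume single-valued best responses and a complete ordering of population states along which the transitions are monotone. Huang and Ma [10] treat binary actions under a positive externality condition. Contraction arguments [11] need Lipschitz best responses, and Cui and Koeppl [12] show how this fails in finite games without regularization.

For one-shot lottery contests with continuous efforts, uniqueness theorems are due to Ewerhart and Quartieri [13] and, with several prizes, to Fu, Wu and Zhu [14]. Valuations there are exogenous. Here both the value of a win and its distribution across agents depend on the equilibrium.

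We borrow two classical ideas. Proving uniqueness by finding one coordinate in which signs are incompatible goes back to Gale and Nikaidô [15]. Counting sign changes under exponential kernels belongs to the theory of total positivity [16]. Our main technical contribution is a sign reversal property of the lottery whose margin does not deteriorate as $\kappa\to0$.

### 1.5 Organization

Section 2 gives the model, and Section 3 gives examples with several equilibria. Sections 4 and 5 study the lottery and the value function. Section 6 contains the main theorem, Section 7 describes best responses, and Section 8 concludes. The proofs are in the Appendix.

## 2. Mean Field Model

We use the model of [1], with actions indexed in increasing order of cost.

**Actions, Costs and Coupons:** There are $A\ge2$ actions, with costs $0=\theta_1<\dots<\theta_A$ and coupons $0<r_1<\dots<r_A$. Action 1 is the status quo. Put $R=r_A/r_1$.

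**Lottery:** In each period an agent meets $M-1$ opponents, whose actions are independent draws from a distribution $\rho$. Then $K$ winners, $1\le K<M$, are drawn without replacement with probabilities proportional to coupons. Action $a$ wins with probability $p_{\rho,a}$.

**States:** The surplus $x\in\mathbb Z$ is counted in its smallest unit. A win moves it to $x+w$ and a loss to $x-l$, where $w,l$ are positive integers. The prize is $h=w+l$.

**Value function for prospect:** The utility $u$ is strictly increasing. The Tversky–Kahneman utility, with $0<\gamma<1<\lambda$, is
$$u(x)=x^\gamma\quad(x\ge0),\qquad u(x)=-\lambda|x|^\gamma\quad(x<0).\tag{1}$$

**Weighting function for prospect:** For $0<\xi\le1$,
$$\phi(p)=\exp\big(-(-\ln p)^\xi\big).\tag{2}$$
The case $\xi=1$ is expected utility.

**Regeneration:** After each period, with probability $1-\beta\in(0,1)$, the agent is replaced by one whose surplus has distribution $\Psi$.

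**Best Response Policy:** The value function $V=V_\rho$ is the solution of polynomial growth of
$$V(x)=u(x)+\max_aQ_a(x),\tag{3}$$
where
$$Q_a(x)=-\theta_a+\beta\big[\phi(p_{\rho,a})V(x+w)+\phi(1-p_{\rho,a})V(x-l)\big].$$
A randomized policy $\sigma$ is a best response if, for every $x$, the distribution $\sigma(x)$ is supported on the maximizers.

**Stationary Surplus Distribution:** Let $q(x)=\sum_a\sigma_a(x)p_{\rho,a}$. Let $P_{\rho,\sigma}$ be the kernel that moves $x$ to $x+w$ with probability $q(x)$, and to $x-l$ otherwise. The stationary distribution solves
$$\zeta=(1-\beta)\Psi+\beta\zeta P_{\rho,\sigma}.\tag{4}$$

**Mean Field Equilibrium:** An MFE is a triple $(\rho,\sigma,\zeta)$ in which $\sigma$ is a best response to $\rho$, (4) holds, and $\rho=\sum_x\zeta(x)\sigma(x)$. We identify equilibria that differ only in the policy at states of zero mass.

### 2.1 Discussion

We work under one of two assumptions. Write $\Delta(x)=u(x+w)-u(x-l)$.

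**(P)** We have $\xi<1$, the utility is (1), and
$$\kappa^\xi h^{1-\gamma}\ \le\ \phi(\kappa)^2\ \le\ h^{-\gamma}\min_a(\theta_{a+1}-\theta_a).\tag{5}$$

**(E)** We have $\xi=1$, and for some $B\ge1$,
$$\Delta(x')\le B\big(1+|x'-x|/h\big)\Delta(x)\quad\text{for all }x,x'.\tag{6}$$

For $\xi<1$, the weight $\phi(\kappa)$ tends to zero more slowly than any power of $\kappa$. Hence (5) holds for small $\kappa$ when the prize and costs are fixed.

Condition (5) also allows the prize to grow. The calibration in [1] has $K=1$ and $w=(M-1)l$, so $h=M$ in units of $l$. The left inequality then holds for large $M$ if $\gamma+\xi>1$, which is true for the values $\gamma=0.88$ and $\xi=0.37$ used there. The right inequality asks that each cost step be at least a vanishing fraction $\phi(\kappa)$ of the perceived value $\phi(\kappa)h^\gamma$ of the lottery.

The utility (1) satisfies (6) with $B$ depending only on $\gamma,\lambda$, because its $\Delta(x)$ is within constant factors of $h(h+|x|)^{\gamma-1}$.

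We say that *prizes are rare* if
$$\kappa\le\kappa_0\ \text{ under (P)},\qquad \kappa\le\kappa_1(1-\beta)^3/B\ \text{ under (E)}.\tag{7}$$
The positive constants are fixed in the proofs. The constant $\kappa_0$ depends only on the coupons and $\beta,\xi,\gamma,\lambda$, while $\kappa_1$ depends only on the coupons.

## 3. Examples with Multiple Equilibria

The first example shows that some restriction on $\kappa$ is needed.

**Proposition 1.** *Let $\xi=1$, $M=3$, $K=2$, $(r_1,r_2)=(1,2)$ and $\theta_2=0.19\beta/(1-\beta)$. Suppose that $1\le\Delta\le1.1$, which allows strictly concave utilities. Then there is an MFE in which everyone plays action 1, and another in which everyone plays action 2.*

The second shows that no restriction on $\kappa$ suffices by itself.

**Proposition 2.** *Let $\xi=1$, $K=1$, $\beta=1/2$, $w=l=2$ and $(r_1,r_2,r_3)=(10,11,12)$. For every sufficiently large $M$ there are costs, a distribution $\Psi$, and a utility satisfying (6) with $B=2$, for which two MFEs have $\|\rho-\tilde\rho\|_1\ge1/(200M)$.*

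## 4. Lottery Scheme

Following [1], give each agent an exponential clock whose rate is her number of coupons, and let the first $K$ clocks win. If $T$ is the $K$th ring time among her opponents, an agent with $r$ coupons wins with probability
$$p_\rho(r)=\mathbb E[1-e^{-rT}].$$
Thus $p_{\rho,a}=p_\rho(r_a)$.

**Lemma 1.** *For $\kappa\le1/2$ and $r\in[r_1,r_A]$,*
$$\frac\kappa R\le p_\rho(r)\le R\kappa,\qquad 1-2R^3\kappa\le\frac{rp_\rho'(r)}{p_\rho(r)}\le1,\qquad |p_\rho(r)-p_{\tilde\rho}(r)|\le2R^2\kappa\|\rho-\tilde\rho\|_1 .$$

We now compare two beliefs. A tilde marks objects that belong to $\tilde\rho$, and we abbreviate $p_a=p_{\rho,a}$. Let $\eta=\xi(\ln(1/\kappa))^{\xi-1}$, and for $1\le j<A$ define
$$S_j=\sum_{a>j}(\rho_a-\tilde\rho_a),\qquad G_a=\phi(p_a)-\phi(\tilde p_a),\qquad N=\eta\,\phi'(\kappa)\max_a|p_a-\tilde p_a| .$$
Here $S_j$ is the extra mass on actions above $j$. The difference $G_b-G_a$ is the change in the perceived advantage of $b$ over $a$, and $N$ is the scale on which we measure it.

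For $F\in\mathbb R^{A-1}$ with $F_j\ne0$, a *run through $j$* is a pair $(a,b)$ with $a\le j<b$ such that $F_a,\dots,F_{b-1}$ are nonzero and have the same sign. The pair $(j,j+1)$ is always a run.

**Lemma 2 (Sign reversal).** *There is $c_*\in(0,1)$, depending only on the coupons and $\xi$, with the following property. Suppose that $\kappa\le c_*$, $\rho\neq\tilde\rho$ and $\|F-S\|_\infty\le c_*\|S\|_\infty$. Then there is $j$ with $F_j\ne0$ such that every run $(a,b)$ through $j$ satisfies*
$$\operatorname{sgn}(F_j)\,(G_b-G_a)<-c_*N .$$

In other words, however the population changes its actions, some part of the change becomes less rewarding.

## 5. Optimal Value Function

Throughout Sections 5–7, we assume (P) or (E) and that prizes are rare. For $\xi<1$ the sum $\phi(p)+\phi(1-p)$ exceeds one at small $p$, so we first check that (3) is well posed.

**Lemma 3.** *Equation (3) has a unique solution of polynomial growth. It is the pointwise limit of value iteration started at zero, and $V_\rho(x)$ is continuous in $\rho$. The function $V_\rho-u$ is nondecreasing.*

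A change of belief alters both the chance of a win and its value. The next lemma says that the second effect is too small to overcome the margin in Lemma 2.

**Lemma 4.** *Let $a<b$. If $Q_b(x)\ge Q_a(x)$ and $\tilde Q_b(x)\le\tilde Q_a(x)$ at some $x$, then $G_b-G_a\ge-c_*N$.*

### 5.1 Stationary distributions

**Lemma 5.** *Equation (4) has the unique solution $\zeta=(1-\beta)\sum_{n\ge0}\beta^n\Psi P_{\rho,\sigma}^n$. For two pairs $(\rho,\sigma)$ and $(\tilde\rho,\tilde\sigma)$,*
$$\|\zeta-\tilde\zeta\|_1\le\frac2{1-\beta}\sum_x\zeta(x)\,|q(x)-\tilde q(x)| .$$

## 6. Mean Field Equilibrium

### 6.1 Uniqueness of MFE

**Theorem 1.** *The constants in (7) can be chosen so that, whenever prizes are rare, the following hold for every $\Psi$.*

*(a) Under (P), there is exactly one MFE.*

*(b) Under (E), an MFE exists, and any two satisfy*
$$\|\rho-\tilde\rho\|_1\le\frac{2AR}{c_*}\cdot\frac{\kappa}{1-\beta}.$$
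*If $A=2$, then $\rho=\tilde\rho$. If $u$ is strictly concave or strictly convex, there is exactly one MFE.*

*(c) Under either assumption, let $(\rho,\sigma,\zeta)$ be an MFE. Starting from any distribution $\zeta_0$, set $\rho_n=\sum_x\zeta_n(x)\sigma(x)$ and $\zeta_{n+1}=(1-\beta)\Psi+\beta\zeta_nP_{\rho_n,\sigma}$. Then $\|\zeta_n-\zeta\|_1\le2\big(\frac{1+\beta}2\big)^n$.*

The proof rests on three lemmas. The first follows the fixed point approach of [1].

**Lemma 6.** *An MFE exists.*

For two equilibria, write $\sigma_{>j}=\sum_{a>j}\sigma_a$ and define
$$F_j=\sum_x\zeta(x)\big(\sigma_{>j}(x)-\tilde\sigma_{>j}(x)\big).$$
Thus $F$ is the part of $S$ due to the change of policy, and $S-F$ is the part due to the change of surplus distribution.

**Lemma 7.** *If two MFEs have $\rho\neq\tilde\rho$, then $\|F-S\|_\infty>c_*\|S\|_\infty$.*

Say that two policies *do not cross* if, for each $j$, the function $\sigma_{>j}-\tilde\sigma_{>j}$ is either everywhere nonnegative or everywhere nonpositive.

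**Lemma 8.** *If the policies of two MFEs do not cross, then $\|F-S\|_\infty\le c_*\|S\|_\infty$.*

## 7. Characteristics of the Best Response Policy

It remains to find conditions under which equilibrium policies cannot cross.

**Lemma 9.** *Fix any belief and any $a<b$. Under (P), the function $Q_b-Q_a$ is strictly increasing in $x$. Under (E), it is strictly increasing if $u$ is strictly convex, and strictly decreasing if $u$ is strictly concave. In each of these cases, two best responses to any two beliefs do not cross.*

In these cases the optimal action is monotone in the surplus. Each action is therefore optimal on an interval, and the agent randomizes at no more than $A-1$ states.

The monotonicity under (E) is a strict version of a result in [1, Section 7]. The argument under (P) is different. It uses the fact that extra coupons change $\phi(p)$ much more than they change $\phi(1-p)$. It does not establish the modularity of $V$ conjectured in [1].

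## 8. Conclusion

When prizes are rare and (5) holds, the equilibrium of the prospect-theoretic model of [1] is unique and has threshold form. For expected utility agents with regular utilities, rare prizes determine the action distribution up to an error of order $\kappa$. That order is optimal, and the error vanishes for strictly concave or strictly convex utilities. We leave open explicit values of $\kappa_0,\kappa_1$, and exact uniqueness for the utility (1) when $\xi=1$ and $A\ge3$.

# APPENDIX

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. In Appendix A they depend only on the coupons, on $\xi$, and on the sequence under consideration, if any. In the arguments under (P) they depend only on the coupons and $\beta,\xi,\gamma,\lambda$.

## A. Properties of the lottery

Let $f_\rho(t)=\sum_a\rho_a(1-e^{-r_at})$ be the distribution function of an opponent's clock. Put $f_s=sf_\rho+(1-s)f_{\tilde\rho}$ and $\psi(z)=\mathbb P(\mathrm{Bin}(M-1,z)<K)$. Then
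$$p_\rho(r)=\int_0^\infty re^{-rt}\psi(f_\rho(t))\,dt,\tag{8}$$
$$-\psi'(z)=(M-1)\,\mathbb P(\mathrm{Bin}(M-2,z)=K-1)=\frac Kz\,\mathbb P(\mathrm{Bin}(M-1,z)=K).\tag{9}$$
Differentiating (2) gives, uniformly for $p\in[\kappa/R,R\kappa]$ as $\kappa\to0$,
$$1+\frac{p\phi''(p)}{\phi'(p)}=\xi\Big(\ln\frac1p\Big)^{\xi-1}+\frac{1-\xi}{\ln(1/p)}=\eta(1+o(1)),\qquad \phi'(p)\asymp\phi'(\kappa)=\frac{\eta\phi(\kappa)}\kappa.\tag{10}$$

**Proof of Lemma 1.** Concavity in $r$ gives $f_\rho(t)/R\le1-e^{-rt}\le Rf_\rho(t)$. The variable $f_\rho(T)$ is the $K$th smallest of $M-1$ independent uniform variables. Its mean is $\kappa$, which proves the first claim.

Its second moment is $K(K+1)/(M(M+1))\le2\kappa^2$. Since $0\le1-e^{-y}-ye^{-y}\le(1-e^{-y})^2$ for $y\ge0$, we obtain $0\le p_\rho-rp'_\rho\le2R^2\kappa^2$. This proves the second claim.

Finally, $|f_\rho-f_{\tilde\rho}|\le R\|\rho-\tilde\rho\|_1f_s$. By (8) and (9),
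$$|p_\rho(r)-p_{\tilde\rho}(r)|\le RK\|\rho-\tilde\rho\|_1\int_0^1\!\!\int_0^\infty re^{-rt}\,\mathbb P(\mathrm{Bin}(M-1,f_s(t))=K)\,dt\,ds .$$
The inner integral is the probability of being drawn in position $K+1$. It is at most $R/(M-K)\le2R/M$, because $M-K$ agents remain at that draw. ∎

For the next lemma, put $G(r)=\phi(p_\rho(r))-\phi(p_{\tilde\rho}(r))$. We identify a vector $S$ with the step function equal to $S_j$ on $[r_j,r_{j+1})$ and zero elsewhere.

**Lemma 10.** *Fix the coupons and $\xi$. Consider a sequence of lotteries and beliefs $\rho\ne\tilde\rho$ with $\kappa\to0$ and $S/\|S\|_\infty\to S^*$. Let $m\geq 0$ be the least integer with $\mu:=\int r^mS^*(r)\,dr\ne0$.*

*Along a subsequence, there are numbers $\Lambda>0$ with $N=O(\Lambda)$, and a nonzero polynomial $\Pi(r)=\sum_{i\le m}\pi_ir^i$ with $\mu\pi_m\le0$, such that uniformly on $[r_1,r_A]$:*

- *if $\xi<1$, then $G'(r)/\Lambda\to\Pi(r)/r$;*
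- *if $\xi=1$, then $G'(r)/\Lambda\to\Pi(r)$ and $G(r)/\Lambda\to\int_0^r\Pi$.*

**Proof of Lemma 10.** Note that $M\to\infty$. Define
$$v(t)=\frac1{\|S\|_\infty}\int e^{-rt}S(r)\,dr,\qquad \omega(t)=-\int_0^1\psi'(f_s(t))\,ds .$$
By (9), $0<\omega(t)\le M$ for $t>0$. Summation by parts gives $f_\rho(t)-f_{\tilde\rho}(t)=\|S\|_\infty tv(t)$. Hence (8) yields
$$g(r):=\frac{p_\rho(r)-p_{\tilde\rho}(r)}{r\|S\|_\infty}=-\int_0^\infty e^{-rt}v(t)\,t\,\omega(t)\,dt .$$
Let $\tau=\sqrt\kappa$. Write $g=g_0+g_1$, where $g_0$ is the contribution of $[0,\tau]$.

*Step 1: the tail.* For $t\ge\tau$, the mean of $\mathrm{Bin}(M-2,f_s(t))$ is at least $cM\sqrt\kappa$. This is at least $c\sqrt M$, and it eventually exceeds $2K$. Chernoff's bound gives $\psi(f_s(t))\le e^{-c\sqrt M}$ and $\omega(t)\le Me^{-c\sqrt M}$. Since $v$ is bounded,
$$|g_1|+|g_1'|\le CMe^{-c\sqrt M}.\tag{11}$$

*Step 2: expansion of $g_0$.* We have $v^{(m)}\to(-1)^m\mu$ uniformly on $[0,\tau]$. By Rolle's theorem, $v$ eventually has $k\le m$ zeros $t_1,\dots,t_k$ there, counted with multiplicity. Pass to a subsequence on which $k$ is constant, and put $\nu_i(t)=\prod_{j\le i}(t_j-t)$, with $\nu_0=1$.

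The product $\nu_kv$ has constant sign on $[0,\tau]$. If $k=m$, this is the sign of $\mu$, because $v/\nu_m$ is $(-1)^m$ times a divided difference of $v$ of order $m$.

By the Hermite–Genocchi formula, a divided difference of order $i$ is $1/i!$ times an average of the $i$th derivative. The averaging measure depends only on the nodes and is supported on their convex hull. Newton interpolation of $t\mapsto e^{-rt}$ at $t_1,\dots,t_k$ therefore gives, for $t\in[0,\tau]$,
$$e^{-rt}=\sum_{i<k}\frac{r^i}{i!}\nu_i(t)E_i(r)+\frac{r^k}{k!}\nu_k(t)E_{k,t}(r).$$
Each factor $E$ is an average of $e^{-rt'}$ over $t'\in[0,\tau]$, under a probability measure independent of $r$.

Integrate this identity against $-v(t)t\omega(t)$. Since $\nu_kv$ has constant sign, the last term again produces such an average, which we call $E_k$. Thus
$$g_0(r)=\sum_{i\le k}\alpha_ir^iE_i(r),\qquad \alpha_i=-\frac1{i!}\int_0^\tau\nu_iv\,t\,\omega\,dt,\tag{12}$$
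with $E_i=1+O(\tau)$ and $E_i'=O(\tau)$. Set $\alpha_i=0$ for $k<i\le m$. Then $\mu\alpha_m\le0$.

*Step 3: the tail is negligible.* Integrating $g_0$ against $S/\|S\|_\infty$ shows that
$$\max_i|\alpha_i|\ge c\int_0^\tau v^2t\,\omega\,dt.$$
Since $f_s'\le r_A$, Step 1 also gives
$$\int_0^\tau\omega\,dt\ge\frac1{r_A}\int_0^1\big(1-\psi(f_s(\tau))\big)\,ds\ge\frac1{2r_A}.$$

We claim that the subset of $[0,\tau]$ on which $|v|\le M^{-2m-1}$ has measure $\ell=O(M^{-2})$. For $m=0$ it is eventually empty. For $m\ge1$ and $\ell>0$, it contains $m+1$ points at mutual distances at least $\ell/(2m)$. The divided difference at these points gives $|\mu|/(2\,m!)\le(m+1)(2m/\ell)^mM^{-2m-1}$, which proves the claim.

Removing this set and $[0,M^{-2}]$ lowers $\int_0^\tau\omega$ by only $O(1/M)$. Hence $\max_i|\alpha_i|\ge cM^{-4m-4}$. Put
$$L=\max_i|\alpha_i|(i+\eta)\ge\eta\max_i|\alpha_i|.$$
As $\eta\ge\xi/M$, (11) gives $|g_1|+|g_1'|=o(L)$.

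*Step 4: probability weighting.* We have $G=\|S\|_\infty\Theta g$, where
$$\Theta(r)=r\int_0^1\phi'\big(sp_\rho(r)+(1-s)p_{\tilde\rho}(r)\big)\,ds .$$
Lemma 1 and (10) give $\Theta\asymp\phi'(\kappa)$ and $r\Theta'/\Theta=\eta(1+o(1))+O(\kappa)$. Both $\kappa$ and $\tau$ are $o(\eta)$. Hence (12) yields
$$\frac{rG'(r)}{\|S\|_\infty\Theta(r)}=rg'(r)+\eta(1+o(1))g(r)=\sum_{i\le m}\alpha_i(i+\eta)r^i+o(L).$$
Pass to a subsequence on which $\alpha_i(i+\eta)/L\to\pi_i$. Then $\Pi\ne0$ and $\mu\pi_m\le0$.

If $\xi<1$, then $\eta\to0$, so $\Theta(r)/\Theta(r_1)\to1$. We take $\Lambda=\|S\|_\infty L\Theta(r_1)$. If $\xi=1$, then $\Theta(r)=r$, and we take $\Lambda=\|S\|_\infty L$. The limit of $G/\Lambda$ in this case follows from (12).

In both cases $\max_a|p_a-\tilde p_a|\le C\|S\|_\infty L/\eta$, so $N=O(\Lambda)$. ∎

**Proof of Lemma 2.** Suppose that the claim fails with $c_*=1/n$ for every $n\ge2$. In the $n$th counterexample, every $j$ with $F_j\ne0$ has a run with $\operatorname{sgn}(F_j)(G_b-G_a)\ge-N/n$. Pass to a subsequence on which the signs of $F$ and these runs are fixed, $S/\|S\|_\infty\to S^*$, and Lemma 10 applies. Then $F/\|S\|_\infty\to S^*$ as well.

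Let $S^*$ have $J$ sign changes. Choose $j_0<\dots<j_J$ at which it is nonzero with alternating signs $s_0,\dots,s_J$. The monic polynomial of degree $J$ with one root at each sign change has an integral against $S^*$ of strict sign $s_J$. Thus $m\le J$, and if $m=J$ then $\mu$ has sign $s_J$. In either case, the coefficient $\pi_J$ of $r^J$ in $\Pi$ satisfies $s_J\pi_J\le0$.

Let $(a_i,b_i)$ be the chosen run through $j_i$. Consecutive runs have opposite signs, so $b_i\le a_{i+1}$. Divide the inequality for this run by $\Lambda$ and pass to the limit. We find that $s_i\Pi(r)$ or $s_i\Pi(r)/r$ has a nonnegative integral over $(r_{a_i},r_{b_i})$. So there are points $z_0<\dots<z_J$ with $s_i\Pi(z_i)\ge0$.

Lagrange interpolation now gives
$$0\ge s_J\pi_J=\sum_{i=0}^J\frac{s_i\Pi(z_i)}{\prod_{k\ne i}|z_i-z_k|}.$$
Every term is nonnegative, so $\Pi$ has $J+1$ zeros. This contradicts $\Pi\ne0$ and $\deg\Pi\le J$. ∎

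## B. Properties of the optimal value function

Put $\bar\beta=(1+\beta)/2$. Suppose that $f\ge0$ has polynomial growth and satisfies $f(x)\le e(x)+\bar\beta\max\{f(x+w),f(x-l)\}$. Iterating this inequality gives
$$f(x)\le\sum_{n\ge0}\bar\beta^n\max_{|x'-x|\le nh}e(x').\tag{13}$$

**Proof of Lemma 3.** Both (1) and (6) imply that $u$ has polynomial growth. Choose the constants in (7) so that $\beta(1+\phi(R\kappa))\le\bar\beta$. The Bellman operator $\mathcal T$ then satisfies
$$|\mathcal Tf-\mathcal Tg|(x)\le\bar\beta\max\{|f-g|(x+w),\,|f-g|(x-l)\}.$$
For $\xi=1$ this holds for every $\kappa$.

Uniqueness follows from (13). Since $\mathcal T0=u$, we have $|\mathcal T^{n+1}0-\mathcal T^n0|(x)\le\bar\beta^n\max_{|x'-x|\le nh}|u(x')|$. At each $x$, the iterates therefore converge uniformly in $\rho$, and the limit is a solution of polynomial growth. Each iterate is continuous in $\rho$ and nondecreasing in $x$, so the same holds for $V$. By (3), $V-u$ is nondecreasing. ∎

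**Proof of Lemma 4.** Write $\delta=\max_a|p_a-\tilde p_a|$.

*Case (E).* Here $N=\delta$. Put $D(x)=V(x+w)-V(x-l)$ and $H(z)=\max_a(\beta p_az-\theta_a)$. By (3),
$$D(x)=\Delta(x)+\beta D(x-l)+H(D(x+w))-H(D(x-l)).\tag{14}$$
Difference quotients of $H$ lie in $[\beta p_1,\beta p_A]$. So there is a Markov kernel $\bar P$, with steps $+w$ and $-l$ and upward probabilities in $[p_1,p_A]$, such that
$$D=\Delta+\beta\bar PD=\sum_{k\ge0}\beta^k\bar P^k\Delta\ \ge\ \Delta .\tag{15}$$

Subtract the two versions of (14). The difference $f=D-\tilde D$ satisfies
$$f(x)=\beta\hat p(x+w)f(x+w)+\beta\big(1-\hat p(x-l)\big)f(x-l)+e(x),\tag{16}$$
where $\hat p$ takes values in $[p_1,p_A]$ and
$$e(x)=(H-\tilde H)(\tilde D(x+w))-(H-\tilde H)(\tilde D(x-l)).$$
The two coefficients in (16) sum to at most $\beta(1+R\kappa)\le\bar\beta$. Also $|e(x)|\le\delta\big(\tilde D(x+w)+\tilde D(x-l)\big)$. By (13), (15) and (6),
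$$|f(x)|\le2\delta B\Delta(x)\sum_{n,k\ge0}(n+k+2)\bar\beta^{n+k}\le\frac{32B\delta}{(1-\beta)^3}D(x).$$

The hypothesis of the lemma gives $(p_b-p_a)D(x)\ge(\tilde p_b-\tilde p_a)\tilde D(x)$. Hence
$$G_b-G_a\ge-R\kappa\,|f(x)|/D(x)\ge-32R\kappa_1N .$$
It suffices to take $\kappa_1\le c_*/(32R)$.

*Case (P).* Put $\varepsilon=\phi(\kappa)$. As $\kappa\to0$, we have $\eta\to0$, $\varepsilon=o(\eta)$ and $\kappa^\xi=o(\varepsilon^2\eta^2)$. Define
$$d^+=\phi(p_b)-\phi(p_a),\qquad d^-=\phi(1-p_a)-\phi(1-p_b).$$
For $p\le1/2$ we have $\phi'(1-p)\le2p^{\xi-1}$. Together with Lemma 1 and (10), this gives
$$d^+\asymp\eta\varepsilon,\qquad0\le d^-\le C\kappa^\xi,\qquad|d^--\tilde d^-|\le C\kappa^{\xi-1}\delta\le C\varepsilon N.\tag{17}$$
The last inequality uses $N=\eta^2\varepsilon\delta/\kappa$.

Let $\Omega(x)=(h+|x|)^\gamma$. Then $\Omega(x')\le(n+1)\Omega(x)$ whenever $|x'-x|\le nh$. Since costs are nonnegative and $\theta_1=0$, (13) applies to $|V|$ with $e=|u|$. It then applies to $|V-\tilde V|$ with $e=C\phi'(\kappa)\delta\,\Omega$. We obtain
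$$|V|\le C\Omega,\qquad|V-\tilde V|\le CN\Omega/\eta.\tag{18}$$

Write $W=V(x+w)$ and $Z=V(x-l)$. The hypothesis reads
$$d^+W-d^-Z\ \ge\ (\theta_b-\theta_a)/\beta\ \ge\ \tilde d^+\tilde W-\tilde d^-\tilde Z.\tag{19}$$
As $d^+-\tilde d^+=G_b-G_a$, the estimates (17) and (18) give
$$(G_b-G_a)W\ge\tilde d^+(\tilde W-W)+(d^--\tilde d^-)Z+\tilde d^-(Z-\tilde Z)\ge-C\varepsilon N\Omega(x).$$
It remains to show that $W\ge c(\varepsilon/\eta)\Omega(x)$. This will give $G_b-G_a\ge-C\eta N\ge-c_*N$ for small $\kappa$.

Since $V-u$ is nondecreasing and $|V(0)|\le Ch^\gamma$, there is a constant $C_0$ such that $W\ge\Omega(x)/2$ for $x>C_0h$, and $W\le-\Omega(x)/2$ for $x<-C_0h$. In the first range we are done. In the second, the left side of (19) is at most $(-c\eta\varepsilon+C\kappa^\xi)\Omega(x)<0$, which is impossible.

If $|x|\le C_0h$, then (19) and the right inequality in (5) give
$$d^+W\ge(\varepsilon^2-C\kappa^\xi)h^\gamma\ge c\varepsilon^2\Omega(x).$$
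Dividing by $d^+\le C\eta\varepsilon$ completes the proof. ∎

## C. The stationary distribution and the equilibrium

**Proof of Lemma 5.** Iterating (4) gives the formula, which appears in [1]. For the estimate, write $\zeta-\tilde\zeta=\beta(\zeta-\tilde\zeta)\tilde P+\beta\zeta(P-\tilde P)$. Row $x$ of $P-\tilde P$ has $\ell^1$ norm $2|q(x)-\tilde q(x)|$. Take norms and rearrange. ∎

**Proof of Lemma 6.** The pairs $(\rho,\sigma)$ form a compact convex set in the product topology. Map each pair to the set of $(\rho',\sigma')$ such that $\sigma'$ is a best response to $\rho$ and
$$\rho'_a=(1-\beta)\sum_{n,x}\beta^n\Psi(x)(P^n_{\rho,\sigma}\sigma_a)(x).$$
This series has continuous terms and converges uniformly. By Lemma 3, the correspondence has a closed graph. Its values are nonempty and convex.

The Kakutani–Fan–Glicksberg theorem [17] states that such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. By Lemma 5, a fixed point gives an MFE. ∎

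**Proof of Lemma 7.** By Lemma 2, it suffices to show that every $j$ with $F_j\ne0$ has a run with $\operatorname{sgn}(F_j)(G_b-G_a)\ge-c_*N$.

For each belief there is an index $I(x)$ such that all differences $Q_b-Q_a$, $a<b$, are strictly increasing functions of $I(x)$. Under (E), take $I=D$. Under (P), take $I(x)=x$ and use Lemma 9, whose proof does not depend on this appendix.

Suppose that $F_j>0$. For $0\le i\le A$, put
$$U_i=\sum_x\zeta(x)\sigma_{>i}(x),\qquad\tilde U_i=\sum_x\zeta(x)\tilde\sigma_{>i}(x).$$
Choose $y\in(\tilde U_j,U_j)$. Define $a,b$ by $U_{b-1}>y\ge U_b$ and $\tilde U_{a-1}>y\ge\tilde U_a$. Then $a\le j<b$, and $U_i>y\ge\tilde U_i$ for $a\le i<b$. So $(a,b)$ is a run through $j$.

Since $U_{b-1}>\tilde U_a$, some $x$ has $\sigma_{>b-1}(x)>\tilde\sigma_{>a}(x)$. At this $x$, some $b'\ge b$ is optimal under $\rho$, and some $a'\le a$ is optimal under $\tilde\rho$.

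We claim that $Q_b(x)\ge Q_a(x)$. This is clear if $b'=b$. Otherwise, note that $b$ is optimal at some $x_0$, because $U_{b-1}>U_b$. Comparing $b'$ with $b$ gives $I(x)\ge I(x_0)$. Hence $(Q_b-Q_a)(x)\ge(Q_b-Q_a)(x_0)\ge0$.

In the same way, $\tilde U_{a-1}>\tilde U_a$ gives $\tilde Q_a(x)\ge\tilde Q_b(x)$. Lemma 4 now yields $G_b-G_a\ge-c_*N$.

If $F_j<0$, exchange $(\rho,\sigma)$ and $(\tilde\rho,\tilde\sigma)$ in this argument, keeping the weights $\zeta$. ∎

**Proof of Lemma 8.** For any two MFEs, $S_j-F_j=\sum_x(\zeta-\tilde\zeta)(x)\tilde\sigma_{>j}(x)$. Lemma 5 therefore gives
$$\|F-S\|_\infty\le\tfrac12\|\zeta-\tilde\zeta\|_1\le\frac1{1-\beta}\sum_x\zeta(x)|q(x)-\tilde q(x)|.\tag{20}$$
Moreover,
$$q-\tilde q=\sum_{j=1}^{A-1}(p_{j+1}-p_j)(\sigma_{>j}-\tilde\sigma_{>j})+\sum_a\tilde\sigma_a(p_a-\tilde p_a).$$
If the policies do not cross, then $\sum_x\zeta(x)|\sigma_{>j}(x)-\tilde\sigma_{>j}(x)|=|F_j|$. By Lemma 1 and $\|\rho-\tilde\rho\|_1\le2A\|S\|_\infty$,
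$$\|F-S\|_\infty\le\frac\kappa{1-\beta}\big(R\|F\|_\infty+4AR^2\|S\|_\infty\big).$$
Choose the constants in (7) so that $10AR^2\kappa\le c_*(1-\beta)$. The claim then follows from $\|F\|_\infty\le\|S\|_\infty+\|F-S\|_\infty$. ∎

**Proof of Theorem 1.** Existence is Lemma 6. Consider two equilibria.

In the cases covered by Lemma 9, their policies do not cross. Lemmas 7 and 8 force $\rho=\tilde\rho$, and Lemma 8 then gives $F=0$. Since the policies do not cross, they agree on the support of $\zeta$. Lemma 5 gives $\zeta=\tilde\zeta$. This proves (a) and the last claim of (b).

Now assume only (E), and let $\rho\ne\tilde\rho$. Since $|q-\tilde q|\le R\kappa$, Lemma 7 and (20) give $c_*\|S\|_\infty\le R\kappa/(1-\beta)$. This proves the bound in (b).

If also $A=2$, label the equilibria so that $S_1>0$. Lemma 2, applied to the vector $S$ itself, gives $G_2-G_1<-c_*N$. By Lemma 4, no state has $\sigma_2(x)>\tilde\sigma_2(x)$. So the policies do not cross, and Lemmas 7 and 8 give a contradiction.

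For (c), the identity in the proof of Lemma 5, together with Lemma 1, gives
$$\|\zeta_{n+1}-\zeta\|_1\le\beta\|\zeta_n-\zeta\|_1+2\beta\max_a|p_{\rho_n,a}-p_{\rho,a}|\le\beta(1+4R^2\kappa)\|\zeta_n-\zeta\|_1 .$$
The last factor is at most $\bar\beta$, by the choice of constants in the proof of Lemma 8. ∎

## D. Characteristics of the best response policy

**Proof of Lemma 9.** Assume (P), and write $\nabla f(x)=f(x+1)-f(x)$. Lemma 3 and (3) give
$$\nabla u(x)\le\nabla V(x)\le\nabla u(x)+\bar\beta\max\{\nabla V(x+w),\nabla V(x-l)\}.$$
We have $\nabla u(x)\asymp(1+|x|)^{\gamma-1}$. Hence $\nabla u(x')\le C(n+2)h^{1-\gamma}\nabla u(x+w)$ whenever $|x'-(x-l)|\le nh$. By (13),
$$\nabla V(x-l)\le Ch^{1-\gamma}\nabla V(x+w).$$
Using (17) and the left inequality in (5), we get
$$\beta^{-1}\nabla(Q_b-Q_a)(x)=d^+\nabla V(x+w)-d^-\nabla V(x-l)\ge(c\eta\varepsilon-C\varepsilon^2)\nabla V(x+w).$$
This is positive for small $\kappa$.

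Under (E), $Q_b-Q_a=\beta(p_b-p_a)D-(\theta_b-\theta_a)$. Both $H(z)$ and $\beta z-H(z)$ are nondecreasing. If $u$ is strictly convex, then $\Delta$ is strictly increasing. Value iteration in the form (14) shows that $D$ is nondecreasing, and (14) then shows that it is strictly increasing. The concave case is symmetric.

Finally, consider the increasing case. For any best response and any $x<x'$, the inequality $\sigma_{>j}(x)>0$ implies $\sigma_{>j}(x')=1$. Suppose that $\sigma_{>j}-\tilde\sigma_{>j}$ is nonzero at $x$. The policy that is larger at $x$ equals one at every $x'>x$, so the difference cannot take the opposite sign there. The decreasing case is symmetric. ∎

## E. Multiple equilibria

**Proof of Proposition 1.** Against two opponents who play action 1, action 2 loses with probability $\frac24\cdot\frac13$, so $p_2-p_1=\frac16$. Against two who play action 2, action 1 loses with probability $\frac45\cdot\frac23$, so $p_2-p_1=\frac15$.

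Identity (15) holds for every $\kappa$ when $\xi=1$, and it gives $1\le(1-\beta)D\le1.1$. Since $1.1/6<0.19<1/5$, each action is a best response to itself at every state. ∎

**Proof of Proposition 2.** All limits are as $M\to\infty$. Take $\Psi(0)=3/4$ and $\Psi(1)=1/4$. For a parameter $t\in[0,\frac12]$ chosen below, let
$$u(x)=x+\tfrac12\mathbf 1\{x\in\{5,9,13,\dots\}\}-t\,\mathbf 1\{x\in\{3,7,11,\dots\}\}.$$
This function is strictly increasing. It has $\Delta(1)=4-t$, $\Delta(3)=4.5$, and $\Delta=4$ elsewhere, so (6) holds with $B=2$. Let $d$ be the value of $p_2-p_1$ at the belief $(\frac12,\frac12,0)$, and take costs $(0,\,4d,\,8.2d)$.

*Step 1: a curve of beliefs.* By the law of large numbers, $Mp_{\rho,a}\to r_a/\sum_b\rho_br_b$ uniformly in $\rho$. For each $s\in[0,0.1]$, the intermediate value theorem gives a belief $\rho(s)$ with $\rho_3(s)=s$ and $p_2-p_1=d$. It is unique by Lemma 2, and hence continuous in $s$. Uniformly on this curve,
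$$Mp_a=r_a/10.5+o(1),\qquad\rho_1(s)=\tfrac12+s+o(1).$$
Under these beliefs, action 1 is optimal when $D\le8$. Action 2 is optimal from $8$ up to a threshold $8.4+o(1)$, and action 3 is optimal above that threshold.

*Step 2: two consistent policies.* For $i=1,2$, let $\sigma^i$ play action $i$ at odd $x\le1$, action 3 at $x=3$, and action 2 at odd $x\ge5$. Every path from 1 to 3 other than the direct step needs at least two wins. So the stationary mass at 3 under $\rho(s)$ is
$$p_i/16+O(M^{-2})=(r_i+o(1))/(168M).$$
This mass is continuous in $s$, so it equals $s$ at some $s_i$. We have $s_2-s_1=(1+o(1))/(168M)$.

The even states have total mass $3/4$. At these states, let $\sigma^i$ mix actions 1 and 2 so that the total mass on action 1 is $\rho_1(s_i)=\frac12+o(1)$. This is possible because the odd states contribute at most $1/4$. Then $\sigma^i$ reproduces the belief $\rho(s_i)$. Write $\tilde\rho=\rho(s_1)$ and $\rho=\rho(s_2)$. Neither depends on $t$.

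*Step 3: optimality of $\sigma^1$.* For either belief, (15) shows that $Y=D-8$ solves $Y=\Delta-4+\frac12\bar PY$. So $|Y|\le1$, and $Y=0$ at even states.

Stop the chain $\bar P$ when it first hits $\{1,3\}$. This shows that $Y(x)$ is a multiple of $Y(1)$ for odd $x\le-1$, and of $Y(3)$ for odd $x\ge5$, with factors in $[0,\frac12]$. The factor at $x=-1$ is $O(1/M)$, since reaching 1 requires an upward step. Hence
$$Y(1)=-t+O(1/M),\qquad Y(3)=\tfrac12+\tfrac12Y(1)+O(1/M).$$

The value $\tilde Y(1)$ is continuous in $t$, nonnegative at $t=0$, and negative at $t=\frac12$. Fix $t$ with $\tilde Y(1)=0$. Then $t=O(1/M)$, and $Y(3)=\frac12+o(1)$ under both beliefs. By Step 1, $\sigma^1$ is a best response to $\tilde\rho$. Likewise, $\sigma^2$ is a best response to $\rho$ provided that $Y(1)\ge0$.

*Step 4: optimality of $\sigma^2$.* We have $G_1=G_2$ and $S_2>0$. Apply Lemma 2 to the vector $S$. The index $j$ cannot be 1, so $G_3<G_2$.

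Now apply Lemma 10, where $m\le1$ because $A=3$. The limit of $G/\Lambda$ is a nonzero polynomial of degree at most two. It vanishes at 0 and takes equal values at 10 and 11, so it is a multiple of $r(21-r)$. The multiple is positive because $G_3<G_2$. Every subsequence has a further subsequence to which this argument applies. Therefore $G_2>0$ for large $M$, and $G_3/G_2\to108/110$.

Consider (16) for $f=D-\tilde D$. We have $e=O(G_2)$, so $f=O(G_2)$ uniformly. At odd $x\le-1$ we have $e(x)=0$, because $\tilde D(x\pm2)=8$. Taking the supremum over these states in (16) gives $f(-1)=O(G_2/M)$. It follows that
$$Y(1)=f(1)=e(1)+O(G_2/M)=\tfrac12\big(8.5\,G_3-8\,G_2\big)+o(G_2).$$
This is positive because $8.5\cdot108>8\cdot110$. Both policies therefore give equilibria, and $\|\rho-\tilde\rho\|_1\ge s_2-s_1\ge1/(200M)$ for large $M$. ∎
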